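# Tight Per-Customer Bounds for Incremental Medians against Monotone Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the incremental medians problem, facilities are opened one at a time, and for every $k$ the first $k$ of them should serve the customers almost as cheaply, in total, as the best $k$ facilities. We ask whether each customer can be given such a guarantee separately. Without an assumption this is impossible. We therefore compete against facility sets $A_1, A_2, \dots$, with $|A_k|\le k$, that need not be nested but are *monotone*: no customer's distance to $A_k$ increases with $k$. Chrobak and Hurand obtained ratio $2$ when all customers are possible facility sites and, for each $k$, are equally far from $A_k$.

We prove that for general monotone sequences the optimal deterministic ratio is exactly $9$. The lower bound holds in tree metrics, with the $A_k$ being the optimal $k$-medians. More precisely, suppose that each customer is promised distances that do not increase with $k$, and that the promises for each $k$ can be kept with $k$ facilities. If the promised distances lie in $\Lambda\cup\{0,\infty\}$, for a finite set $\Lambda$ of positive reals, then the optimal worst-case ratio is $1+2\beta(\Lambda)$, where $\beta(\Lambda)$ is the optimal ratio of online bidding over $\Lambda$.

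## 1 Introduction

An instance of the *$k$-median problem* consists of a set $\mathcal C$ of customers and a set $\mathcal F$ of $n$ facilities in a metric space. The cost of $F\subseteq\mathcal F$ is the sum of the distances $d(x,F)$ from the customers $x$ to their nearest facilities in $F$. In the incremental version, due to Mettu and Plaxton [9], the budget $k$ grows and no facility is ever closed. A solution is an *incremental sequence* $F_1\subseteq F_2\subseteq\dots\subseteq F_n$, with $|F_k|\le k$.

Mettu and Plaxton showed that one such sequence is within a constant factor of the optimum for all $k$. Lin *et al.* [8] and Chrobak *et al.* [3] obtained the factor $8$ by doubling. Chrobak and Hurand [2] then showed that doubling is not optimal, by placing the best factor between $2.01$ and $2+4\sqrt2<7.66$.

These results concern total cost, and they allow an individual customer to be much worse off than under the optimum. There is one exception. Chrobak and Hurand also considered *equable* instances, in which $\mathcal C\subseteq\mathcal F$ and all customers have the same distance $\delta_k$ to the adversary's $k$ facilities, with $\delta_1>\delta_2>\dots$. Their proof of ratio $2$ for this case puts *every* customer within $2\delta_k$ of $F_k$. We ask how much of this guarantee survives when the customers are not alike.

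Call any sequence $A_1,\dots,A_n$ of non-empty facility sets with $|A_k|\le k$ an *adversary sequence*. An incremental sequence is *individually $R$-competitive* against it if
$$d(x,F_k)\;\le\;R\cdot d(x,A_k)\qquad\text{for all } x\in\mathcal C \text{ and all } k .$$

Some restriction is necessary. Put facilities at the points $-1,0,1$ of the line, with $2,1,2$ customers respectively. The optimal medians for $k=1,2$ are $\{0\}$ and $\{-1,1\}$, and any finite ratio forces us to copy both. The difficulty is that the customer at $0$ is worse off with the larger budget. We call an adversary sequence *monotone* if this never happens, that is, if $d(x,A_{k+1})\le d(x,A_k)$ for all $x$ and $k$. Equable instances have this property.

The known methods do not give a constant ratio against monotone sequences. The bound from [2] grows with the ratio between the largest and the smallest customer distance. Doubling works with the values of $k$ at which the cost halves, and these values now differ from customer to customer.

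**Our results.** We show that the optimal deterministic ratio against monotone sequences is $9$. For every $R<9$ there is a tree instance whose optimal medians are monotone and admit no individually $R$-competitive incremental sequence (Theorem 4). Conversely, from any adversary sequence we can compute in polynomial time an incremental sequence with
$$d(x,F_k)\;\le\;9\max_{j\ge k}d(x,A_j)\qquad\text{for all } x \text{ and } k. \tag{1}$$

Both bounds come from an exact correspondence with online bidding. Suppose that customer $x$ is promised a distance $r_k(x)$, non-increasing in $k$, and that the promises for each $k$ can be kept with $k$ facilities. Let the promised distances lie in $\Lambda\cup\{0,\infty\}$, where $\Lambda$ is any finite non-empty set of positive reals. Then the worst-case factor by which an incremental sequence must stretch the promises is exactly $1+2\beta(\Lambda)$, where $\beta(\Lambda)$ is the optimal bidding ratio over $\Lambda$ (Theorems 1 and 8). Thus doubling, which is not optimal for total cost, gives the optimal worst-case ratio for individual guarantees.

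No smaller factor is possible even with $(1+\delta)k+O(1)$ facilities, for a small $\delta>0$ that depends on $\Lambda$ and on the factor (Corollary 5). Randomization gives expected ratio at most $1+2e<6.44$ against monotone sequences.

Finally, we show that (1) has no analogue for groups. Against a non-monotone adversary sequence, the ratio for one of two groups of customers may have to be $\Omega(n)$, even if the adversary's cost for each group never increases (Theorem 10).

**Related work.** Chrobak *et al.* [3] reduced incremental medians to online bidding. They proved a converse for the version that approximates the number of facilities instead of the cost. For the maximum distance, Gonzalez's algorithm [4] is incremental with ratio $2$. Kozma [7] showed that this is optimal, with a construction that, like ours, constrains all values of $k$ at once.

Individual promises for a single $k$ define the priority $k$-center problem. It has a $2$-approximation [10], and a $3$-approximation when customers and facilities are distinct [1].

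Our upper bound combines known devices. Descending through smaller and smaller balls before opening a facility goes back to [9], and counting facilities by disjoint balls is as in [10]. Bajpai *et al.* [1] use paths of intersecting balls from decreasing radius classes in their $9$-approximation for priority $k$-center with outliers (see also [5]), and their constant comes from the same geometric series as ours. What we add is a rule for choosing the paths that works for all $k$ simultaneously. The main new construction is the matching lower bound.

## 2 Preliminaries

Several customers may share a location. We write $d(x,F)=\min_{f\in F}d(x,f)$, with $d(x,\emptyset)=\infty$.

A *schedule* assigns to each customer $x$ values $r_1(x)\ge r_2(x)\ge\dots\ge r_n(x)$ in $[0,\infty]$. The whole schedule is known in advance. It is *feasible* if for each $k$ there is a set $A$ of at most $k$ facilities with $d(x,A)\le r_k(x)$ for all $x$. An incremental sequence has *stretch* $R$ if $d(x,F_k)\le R\cdot r_k(x)$ whenever $r_k(x)<\infty$.

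Throughout, $\Lambda$ is a finite non-empty set of positive reals. A *$\Lambda$-schedule* is a schedule with values in $\Lambda\cup\{0,\infty\}$.

A *bid sequence* for $\Lambda$ is a sequence $0<b_1<\dots<b_h$ with $b_h\ge\max\Lambda$. Put $b_0=0$ and $S_i=b_0+\dots+b_i$. The *class* of a target $T\in\Lambda\cup\{0\}$ is the least $i\ge0$ with $T\le b_i$, and its *payment* is $\mathit{pay}(T)=S_i$ for this $i$. We define $\beta(\Lambda)$ as the minimum of $\max_{T\in\Lambda}\mathit{pay}(T)/T$ over all bid sequences. The minimum is attained, because rounding the bids down to elements of $\Lambda$, and dropping redundant ones, increases no payment.

We use three standard facts, all proved in [3].

- Bidding consecutive powers of $2$ gives $\mathit{pay}(T)\le4T$.
- Bidding consecutive numbers $e^{j+\xi}$, with $j$ an integer and $\xi$ uniform in $[0,1)$, gives $\mathrm{Exp}[\mathit{pay}(T)]\le eT$.
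- $\sup_m\beta(\{1,\dots,m\})=4$.

In particular, the supremum of $1+2\beta(\Lambda)$ over all $\Lambda$ is $9$. For comparison, this quantity is $3$ when $|\Lambda|=1$, and at most $2+\sqrt5$ when $|\Lambda|=2$.

## 3 The Lower Bound

**Theorem 1.** *Let $R<1+2\beta(\Lambda)$. There is an instance in a tree metric, with a feasible $\Lambda$-schedule, for which no incremental sequence has stretch $R$.*

We may assume that $R\ge1$. Write $R=1+2\sigma$, so that $0\le\sigma<\beta(\Lambda)$.

**Intuition.** The customers will be the vertices of a tree, and the facilities will be its edges. At each step the adversary closes one facility and opens two. Its last set is forced on us by promises of distance $0$. Going backwards from there, we must give up one facility per step, and the distances will leave only one candidate each time. The last two facilities will lie at the ends of two long paths, and neither will be acceptable for $k=1$.

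### 3.1 The Instance

Let $\Lambda=\{\ell_1<\dots<\ell_m\}$ and $\ell_0=D_0=0$. For $i=1,2,\dots$ in turn, let $\varphi(i)$ be the smallest $j\in\{0,\dots,i-1\}$ such that
$$\ell_i+D_j\;\le\;\sigma\,\ell_{j+1}. \tag{2}$$
If there is no such $j$, let $\varphi(i)=i-1$, let $N=i$, and make this step the last. In both cases put $D_i=\ell_i+D_{\varphi(i)}$.

This process tries to build bid sequences of ratio $\sigma$. The bid preceding $\ell_i$ is $\ell_{\varphi(i)}$, the total through $\ell_i$ is $D_i$, and $N$ is where the attempt fails.

**Lemma 2.** *The process stops at some $N\le m$. Moreover:*

(a) *$D_N>\sigma\ell_N$;*

(b) *$\ell_i+D_j>\sigma\ell_{j+1}$ for $1\le i\le N$ and $0\le j<\varphi(i)$;*

(c) *$\ell_i+D_j>\sigma\ell_j$ for $1\le i\le N$ and $0\le j\le\varphi(i)$.*

*Proof.* Suppose that (2) has a solution for every $i\le m$. Take as bids the positive numbers among $\ell_m,\ell_{\varphi(m)},\ell_{\varphi(\varphi(m))},\dots$. If $\ell_i$ is the smallest bid that is at least a target $T\in\Lambda$, then $T\ge\ell_{\varphi(i)+1}$. Hence $\mathit{pay}(T)=D_i\le\sigma\ell_{\varphi(i)+1}\le\sigma T$, contradicting $\sigma<\beta(\Lambda)$. So $N$ exists.

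Part (a) is the failure of (2) for $i=N$ and $j=N-1$. Part (b) follows from the definition of $\varphi$.

For (c), note that an index $j$ violating (2) for $i$ also violates it for $i+1$. Together with $\varphi(N)=N-1$, this shows that $\varphi$ is non-decreasing. By induction, $D_0<D_1<\dots<D_N$. For $1\le j\le\varphi(i)$, part (b) now gives $\ell_i+D_j>\ell_i+D_{j-1}>\sigma\ell_j$. The case $j=0$ is trivial. □

**The tree.** Start with two adjacent vertices of rank $N$, called the *roots*. Give each vertex of rank $i\ge1$ one child of each of the ranks $\varphi(i),\varphi(i)-1,\dots,0$. Vertices of rank $0$ have no children. For a vertex $v$ of rank $i$, write $\ell(v)=\ell_i$ and $D(v)=D_i$.

The customers are the vertices. An edge $uv$ has length $\ell(u)+\ell(v)$ and carries one facility, at distance $\ell(u)$ from $u$ and $\ell(v)$ from $v$. We identify each facility with its edge.

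Let $g(f,x)$ be the sum of $\ell(u)$ over the vertices $u\ne x$ on the path from a facility $f$ to a customer $x$. Then
$$d(x,f)\;=\;\ell(x)+2g(f,x). \tag{3}$$
We say that $f$ *serves* $x$ if $d(x,f)\le R\,\ell(x)$, or equivalently if $g(f,x)\le\sigma\ell(x)$.

We use the following notation.

- If $v$ is not a root, $\mathit{up}(v)$ is the edge from $v$ to its parent.
- If $v$ has positive rank, $v^{\downarrow}$ is its child of largest rank, called its *eldest* child.
- If $v$ has positive rank and is not a root, $v^{+}$ is its sibling of rank one less.
- Following eldest children from $v$ leads to a vertex $y$ of rank $0$, possibly $v$ itself. We put $z(v)=\mathit{up}(y)$.

The values of $\ell$ along the descent from $v$ to $y$ add up to $D(v)$, and $z(v^\downarrow)=z(v)$.

For example, $\Lambda=\{1,2,3\}$ and $\sigma=1.9$ give $N=3$, $\varphi(i)=i-1$ and $(D_1,D_2,D_3)=(1,3,6)$. The tree has $16$ vertices, and it rules out stretch $4.8$.

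**The schedule.** We grow vertex sets $V_1\subset V_2\subset\dots$ by *splitting* vertices. The set $V_1$ consists of the roots. In the first step we split both roots, which adds their eldest children and gives $V_2$.

For $k\ge2$, let $L_k$ be the set of vertices of $V_k$ that have not been split. If they all have rank $0$, put $K=k$ and stop. Otherwise, split a vertex $v\in L_k$ of largest rank, which gives
$$V_{k+1}=V_k\cup\{v^+,v^\downarrow\},\qquad L_{k+1}=(L_k-\{v\})\cup\{v^+,v^\downarrow\}.$$

Each non-root vertex is added by the split of exactly one vertex. This is its parent if it is an eldest child, and its sibling of the next higher rank otherwise. Consequently:

(i) $V_k$ induces a subtree with $2k$ vertices, $|L_k|=k$, and $V_K$ contains all vertices.

(ii) A vertex of $L_k$ has no child in $V_k$. If it is an eldest child, it has no sibling in $V_k$ either.

(iii) Vertices are split in order of non-increasing rank, since a split adds only vertices of smaller rank.

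Let $A_1$ consist of the edge between the roots, and let $A_k=\{\mathit{up}(v)\mid v\in L_k\}$ for $2\le k\le K$. Then $A_k$ is a perfect matching of $V_k$. This is clear for $k\le2$, and splitting a vertex $v$ with parent $u$ replaces the edge $uv$ by $uv^+$ and $vv^\downarrow$.

For $K<k\le n=2K-1$, put $V_k=V_K$ and $A_k=A_K$. Define
$$r_k(x)=\begin{cases}\ell(x)&\text{if }x\in V_k,\\ \infty&\text{otherwise.}\end{cases}$$
This is a $\Lambda$-schedule, and the sets $A_k$ show that it is feasible.

### 3.2 The Forced Sequence

**Lemma 3.** *Let $2\le k<K$, and let $v$ be the vertex split to obtain $V_{k+1}$. If $w\in L_k$, $y\in L_k\cup\{v^+\}$ and $y\ne w$, then $z(y)$ does not serve $w$.*

*Proof.* Let $t$ be the rank of $v$. The rank of $w$ is at most $t$, so it suffices to prove that $g(z(y),w)>\sigma\ell_t$.

Let $u$ be the parent of $y$. By (i) and (ii), no proper descendant of $y$ is in $V_k$, so the path from $z(y)$ to $w$ passes through $u$. Also $u\neq w$, because $u$ has already been split.

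*Case 1: $y$ is not an eldest child.* Let $i$ and $j$ be the ranks of $u$ and $y$, so that $j<\varphi(i)$. The vertex $y$ is added by the split of a sibling of rank $j+1$. This sibling is $v$ or was split before $v$, so $j+1\ge t$ by (iii). By Lemma 2(b),
$$g(z(y),w)\;\ge\;D_j+\ell_i\;>\;\sigma\ell_{j+1}\;\ge\;\sigma\ell_t .$$

*Case 2: $y$ is an eldest child.* Then $y\in L_k$ and $z(y)=z(u)$. By (i) and (ii), $w$ is not a descendant of $u$. By (iii), $\ell(u)\ge\ell_t$.

If $u$ is a root, Lemma 2(a) gives $g(z(y),w)\ge D_N>\sigma\ell_N\ge\sigma\ell_t$. Otherwise the path also passes through the parent $u'$ of $u$, which has been split and so is not $w$. By Lemma 2(c),
$$g(z(y),w)\;\ge\;D(u)+\ell(u')\;>\;\sigma\ell(u)\;\ge\;\sigma\ell_t .$$
This completes the proof. □

*Proof of Theorem 1.* Suppose that $\{F_k\}$ has stretch $R$. For $2\le k\le K$, let $Z_k=\{z(w)\mid w\in L_k\}$. No vertex of $L_k$ is a descendant of another, so $|Z_k|=k$. We show by backward induction that $F_k=Z_k$. Since $|F_k|\le k$, it is enough to show at each step that $F_k\supseteq Z_k$.

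Each $w\in L_K$ has rank $0$, and $z(w)$ is the only facility at distance $0$ from it. Hence $F_K\supseteq Z_K$.

Now let $2\le k<K$, and let $v$ be as in Lemma 3. Since $z(v^\downarrow)=z(v)$, we have
$$F_k\;\subseteq\;F_{k+1}\;=\;Z_{k+1}\;=\;Z_k\cup\{z(v^+)\}.$$
Each $w\in L_k$ must be served by a facility of $F_k$, and by Lemma 3 the only candidate is $z(w)$. Hence $F_k\supseteq Z_k$.

In particular, $F_2=\{z(a),z(a')\}$, where $a$ and $a'$ are the roots. One of these two facilities forms $F_1$ and must serve both roots. But
$$g(z(a),a')=g(z(a'),a)=D_N>\sigma\ell_N,$$
a contradiction. □

The proof is unchanged if every vertex is also made a facility, because $F_K=Z_K$ is still forced. So Theorem 1 also holds with $\mathcal C\subseteq\mathcal F$, the setting of the equable instances in [2].

### 3.3 Optimal Medians and Extra Facilities

With suitable numbers of customers, the sets $A_k$ become the true optimal medians.

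**Theorem 4.** *For every $R<9$ there is an instance in a tree metric whose optimal medians form a monotone sequence, however ties are broken, and such that no incremental sequence is individually $R$-competitive against them.*

*Proof.* Choose $\Lambda$ with $1+2\beta(\Lambda)>R$, and take the instance from Section 3.1. Let $\Delta$ be its diameter, and let $W>2+\Delta/\ell_1$ be an integer. Number the vertices $x_1,\dots,x_{2K}$ so that $V_k=\{x_1,\dots,x_{2k}\}$ for $k\le K$, and place $W^{2K-i}$ customers at $x_i$.

For a non-empty facility set $F$, call $d(x,F)-\ell(x)$ the *excess* of a customer at $x$. By (3), the excess is $0$ if $F$ contains an edge incident to $x$, and lies in $[2\ell_1,\Delta]$ otherwise. Minimizing the cost is the same as minimizing the total excess.

For $k\le K$, the total excess of $A_k$ is at most
$$\Delta\sum_{i=2k+1}^{2K}W^{2K-i}\;<\;\frac{\Delta\,W^{2K-2k}}{W-1}\;<\;2\ell_1W^{2K-2k}.$$
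A set with no edge at some vertex of $V_k$ has total excess at least $2\ell_1W^{2K-2k}$. So the $k$ edges of an optimal $k$-median cover all $2k$ vertices of $V_k$, and they form a perfect matching of this subtree. A tree has at most one perfect matching, so $A_k$ is the unique optimal $k$-median. For $k>K$, every optimal $k$-median has excess $0$, and so gives each customer the same distance as $A_K$.

To check monotonicity, fix $x$, and let $u$ be the first vertex of $V_k$ on the path from $x$ towards the roots, possibly $x$ itself. Then $d(x,A_k)=d(x,u)+\ell(u)$. When $k$ increases, $u$ either stays or is replaced by a vertex $u'$ earlier on this path. In the latter case $d(x,u')+\ell(u')\le d(x,u)$. So $d(x,A_k)$ never increases.

Finally, $d(x,A_k)\le r_k(x)$. An individually $R$-competitive sequence would therefore have stretch $R$, which we have shown to be impossible. □

The proof of Theorem 1 ends at $k=1$, but the obstruction is not confined to small budgets.

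**Corollary 5.** *Let $R<1+2\beta(\Lambda)$. There is $\delta>0$ such that, for every constant $\alpha\ge0$, some feasible $\Lambda$-schedule admits no nested sequence of stretch $R$ with $|F_k|\le(1+\delta)k+\alpha$ for all $k$.*

*Proof.* With $K$ as above, choose $0<\delta<(K+1)^{-(K+1)}$ and an integer $c>\alpha/\delta$. Take $c$ copies of the instance, at distance more than $R\ell_m$ from each other. In every copy, let the promises of step $k$ take effect at budget $ck$, for $k=1,\dots,K$. This schedule is feasible. A sequence as in the statement would satisfy $|F_{ck}|\le ck+\eta$ for $k\le K$, where $\eta=\delta c(K+1)$.

Call a copy *$k$-tight* if it contains at most $j$ facilities of $F_{cj}$ for each $j=k,\dots,K$. Let $I_k$ be the number of copies that are not $k$-tight, with $I_{K+1}=0$. The proof of Theorem 1 shows that a $(k+1)$-tight copy contains at least $k$ facilities of $F_{ck}$, and that no copy is $1$-tight. Counting the facilities of $F_{ck}$ gives
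$$(c-I_{k+1})\,k+(I_k-I_{k+1})\;\le\;ck+\eta,$$
so $I_k\le(K+1)I_{k+1}+\eta$. Hence $c=I_1\le\eta(K+1)^K<c$, a contradiction. □

## 4 The Upper Bound

Fix a $\Lambda$-schedule and a bid sequence for $\Lambda$. A *request* is a pair $q=(x,k)$ with $r_k(x)<\infty$. It has customer $x_q=x$, *time* $k$, radius $r_q=r_k(x)$, and *ball*
$$B_q=\{f\in\mathcal F\mid d(x_q,f)\le r_q\}.$$
Its class $\mathit{cl}(q)$ is the class of the target $r_q$.

We need less than feasibility. Call the schedule *admissible* if all balls are non-empty and, for each $k$, there are no $k+1$ requests of time at most $k$ with pairwise disjoint balls. A feasible schedule is admissible: since promises only tighten, a set that keeps the promises for $k$ meets the ball of every request of time at most $k$. We assume admissibility from now on.

### 4.1 Chains of Requests

For a request $q$, consider all requests of smaller class whose balls meet $B_q$. If there are any, fix one with the *earliest time* and call it the *successor* of $q$.

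Taking successors repeatedly gives the *chain* $q=q_0,q_1,\dots,q_s$. It is finite because the classes decrease. Let $p(q)$ be a fixed facility in $B_{q_s}$.

**Lemma 6.** *If $q_i$ is on the chain of $q$ and $f\in B_{q_i}$, then*
$$d(x_q,f)\le r_q+2\big(S_{\mathit{cl}(q)}-S_{\mathit{cl}(q_i)}\big)\qquad\text{and}\qquad d(f,p(q))\le2S_{\mathit{cl}(q_i)} .$$

*Proof.* Consecutive balls of the chain intersect, and $B_{q_j}$ has diameter at most $2r_{q_j}$. Thus
$$d(x_q,f)\le r_q+2\sum_{j=1}^{i}r_{q_j}\qquad\text{and}\qquad d(f,p(q))\le2\sum_{j=i}^{s}r_{q_j}.$$
For $j\ge1$ we have $r_{q_j}\le b_{\mathit{cl}(q_{j-1})}\le S_{\mathit{cl}(q_{j-1})}-S_{\mathit{cl}(q_j)}$, and these bounds telescope to give the first inequality. For the second, use $r_{q_j}\le b_{\mathit{cl}(q_j)}$ and the fact that the classes of $q_i,\dots,q_s$ are distinct and at most $\mathit{cl}(q_i)$. □

Say that a facility $f$ *satisfies* $q$ if $d(x_q,f)\le r_q+2S_{\mathit{cl}(q)}$. By Lemma 6, $p(q)$ satisfies $q$.

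If $q$ has time at most $k$, its *$k$-witness* is the last request on its chain that has time at most $k$.

**Lemma 7.** *Let $q$ and $q'$ be requests of time at most $k$. If the balls of their $k$-witnesses intersect, then $p(q')$ satisfies $q$.*

*Proof.* Let $w$ and $w'$ be the $k$-witnesses of $q$ and $q'$, and let $f\in B_w\cap B_{w'}$.

Suppose that $\mathit{cl}(w)<\mathit{cl}(w')$. Then $w$ is a candidate for the successor of $w'$. The successor is a candidate of earliest time, so it exists and has time at most $k$. This contradicts the choice of $w'$. The opposite inequality is excluded in the same way, so $\mathit{cl}(w)=\mathit{cl}(w')$.

Applying Lemma 6 to both chains, we get
$$d(x_q,p(q'))\;\le\;d(x_q,f)+d(f,p(q'))\;\le\;r_q+2\big(S_{\mathit{cl}(q)}-S_{\mathit{cl}(w)}\big)+2S_{\mathit{cl}(w')}\;=\;r_q+2S_{\mathit{cl}(q)},$$
as required. □

### 4.2 Individually Competitive Sequences

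**Construction.** Process the requests in order of non-decreasing time, starting with no open facilities. If no open facility satisfies the current request $q$, open $p(q)$. Let $F_k$ be the set of facilities that are open after all requests of time at most $k$ have been processed.

**Theorem 8.** *For any admissible $\Lambda$-schedule and any bid sequence for $\Lambda$, the sets $F_k$ form an incremental sequence, and*
$$d(x,F_k)\;\le\;r_k(x)+2\,\mathit{pay}(r_k(x))\qquad\text{whenever }r_k(x)<\infty .$$
*In particular, every admissible $\Lambda$-schedule has an incremental sequence of stretch $1+2\beta(\Lambda)$. In polynomial time one can compute an incremental sequence of stretch $9$, and also a random incremental sequence with $\mathrm{Exp}[d(x,F_k)]\le(1+2e)\,r_k(x)$ for all $x$ and $k$.*

*Proof.* The sets are nested, and each request is satisfied once it has been processed. This gives the distance bound.

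To bound the size, fix $k$, and consider two requests of time at most $k$ that caused a facility to be opened, first $q'$ and later $q$. The facility $p(q')$ was open when $q$ was processed, so it does not satisfy $q$. By Lemma 7, the $k$-witnesses of $q$ and $q'$ have disjoint balls. We thus have $|F_k|$ requests of time at most $k$ with pairwise disjoint balls, and admissibility gives $|F_k|\le k$.

Given the bids, the construction runs in polynomial time, as there are at most $n|\mathcal C|$ requests. The remaining claims follow by using optimal bids, powers of $2$, and the random bids from Section 2. □

Theorems 1 and 8 show that the optimal stretch for feasible $\Lambda$-schedules is exactly $1+2\beta(\Lambda)$.

The construction does not need the sets that witness feasibility. Applied to an arbitrary schedule, it either succeeds or exhibits an empty ball or $k+1$ disjoint balls of time at most $k$, which proves that the schedule is infeasible. Thus requiring polynomial time does not change the optimal constant $9$.

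**Corollary 9.** (a) *Given any adversary sequence, one can compute in polynomial time an incremental sequence satisfying* (1). *If the adversary sequence is monotone, the computed sequence is individually $9$-competitive.*

(b) *Let $\mathcal C=\mathcal F$ consist of $n$ points, and let $\rho_k(x)$ be the smallest radius of a closed ball around $x$ that contains at least $n/k$ points. One can compute in polynomial time an incremental sequence with $d(x,F_k)\le9\rho_k(x)$ for all $x$ and $k$.*

*Proof.* For (a), the schedule $r_k(x)=\max_{j\ge k}d(x,A_j)$ is feasible. For (b), the values $\rho_k(x)$ form a schedule in which every ball of time at most $k$ contains at least $n/k$ points, so this schedule is admissible. □

The radii in (b) are those of the individual fairness criterion of Jung, Kannan and Lutz [6], who obtained the factor $2$ for a single given $k$.

## 5 Two Groups of Customers

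Against a monotone sequence, Corollary 9 gives ratio $9$ for the total cost of every group of customers at once. For other adversary sequences, (1) compares a customer with the worst distance that the adversary gives this customer from step $k$ on. One might expect the same comparison to work for groups, or to be compatible with a constant ratio for total cost. We show that both expectations fail for general adversary sequences, which here need not be optimal medians.

**The instance.** Let $s\ge2$. The facilities are $y_1,\dots,y_{2s}$, arranged in pairs $\{y_{2j-1},y_{2j}\}$. The distance is $1$ within a pair and $s$ between points of different pairs.

Let $W=2s$. Group $Q$ has $W^{2s-i}$ customers at each $y_i$. Group $P$ has $M=|Q|$ customers at each $y_{2j}$. We write $\mathit{cost}_P$ and $\mathit{cost}_Q$ for the total costs of the two groups.

Let $A_k=\{y_1\}$ for $k<s$, let $A_{2s}=\mathcal F$, and for $j=1,\dots,s$ let
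$$A_{s+j-1}=\{y_1,\dots,y_{2j-1}\}\cup\{y_{2i}\mid j<i\le s\}.$$
This set has $s+j-1$ elements, and
$$\mathit{cost}_P(A_{s+j-1})=M,\qquad W^{2s-2j}\le\mathit{cost}_Q(A_{s+j-1})<2W^{2s-2j}.$$
So the adversary's cost for each group is non-increasing in $k$. For $s\le k<2s$, its total cost is at most $2M$.

**The conflict.** Suppose that an incremental sequence satisfies
$$F_{s+j-1}\supseteq\{y_1,\dots,y_{2j-1}\}\qquad\text{for } j=1,\dots,s. \tag{4}$$
We claim that $\mathit{cost}_P(F_k)\ge sM$ for some $k$ with $s\le k<2s$.

This is clear if one of these sets misses a whole pair. Otherwise, $F_{s+j-1}$ contains the $2j-1$ points in (4) and a point from each of the $s-j$ later pairs, which leaves no room for $y_{2j}$. Since $F_s\subseteq F_{s+j-1}$ for every $j$, the set $F_s$ contains no point $y_{2j}$. Hence $\mathit{cost}_P(F_s)\ge sM$, proving the claim.

Any sequence with ratio less than $s$ for $Q$ satisfies (4), because omitting one of $y_1,\dots,y_{2j-1}$ costs $Q$ at least $W^{2s-2j+1}=s\cdot2W^{2s-2j}$. So does any sequence that satisfies (1) with some finite factor in place of $9$, because these points belong to $A_k$ for all $k\ge s+j-1$. We have proved the following.

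**Theorem 10.** *For every even $n\ge4$ there is an instance with $n$ facilities and two groups of customers, and an adversary sequence whose cost for each group is non-increasing, such that against this sequence:*

(a) *every incremental sequence has competitive ratio at least $n/2$ for one of the two groups;*

(b) *every incremental sequence that satisfies* (1) *with any finite factor has competitive ratio at least $n/4$ for total cost.*

## 6 Final Comments

Against monotone adversaries, the optimal deterministic per-customer ratio is $9$. This is strictly larger than the optimal ratio for total cost, which is at most $2+4\sqrt2$ [2]. Our lower bound does not narrow the gap for total cost, since a badly served customer may account for a very small share of it.

The randomized ratio remains open, and we do not claim that $1+2e$ is optimal. The induction in Section 3.2 needs every promise to be met with certainty, whereas a randomized sequence may exceed a positive promise by a large factor with small probability.

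The trees in our lower bound have large degrees, so smaller ratios may be possible on the line or in Euclidean spaces. The fairness radii in Corollary 9(b) also have more structure than a general schedule, and we do not know the best constant for them.
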